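\documentclass[12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\etr}{\mathrm{etr}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cone}{\mathcal{S}_{++}^d}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\Y}{\mathfrak{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fW}{\hat f^{\,\mathrm{W}}}
\newcommand{\fN}{\hat f^{\,\mathrm{NW}}}

\begin{document}
\begin{frontmatter}

\title{The cost of affine equivariance in kernel density estimation\\ on the cone of positive definite matrices}
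\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Wishart kernel density estimator (KDE) on the cone of $d\times d$ positive definite matrices commutes with every congruence $X\mapsto GXG^{\top}$. This symmetry is shown to limit its accuracy. The best $L^p$ rate available to any kernel with this symmetry is determined, logarithms included, for every dimension, every finite $p$, every H\"older exponent $\beta$, and a range of orders of vanishing of the density at the boundary. The Wishart KDE attains this rate when $\beta\le2$. Over the full H\"older class it is minimax if and only if $\beta\le2$ and $p<4/(d+1)$, which settles a problem posed by Belzile, Genest, Ouimet and Richards. For $d\ge3$ it is never minimax, and there are infinitely smooth densities for which no bandwidth, even one chosen by an oracle, makes its integrated squared error tend to zero. A necessary and sufficient condition for strong $L^p$ consistency is also given. Finally, a noncentral Wishart kernel is shown to avoid the obstruction. The resulting estimator is a probability density, has no boundary bias, and is minimax for $\beta\le2$ and $p\le3$ in every dimension. Its mean integrated squared error is evaluated asymptotically for mixing time series.
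\end{abstract}

\begin{keyword}
Asymmetric kernel, Bures--Wasserstein metric, density estimation, equivariance, minimax rate, noncentral Wishart distribution, Wishart kernel
\MSC[2020]{Primary: 62G07 Secondary: 62C20, 62G20, 62H12}
\end{keyword}
\end{frontmatter}

\section{Introduction}

Diffusion tensors in brain imaging and realized covariance matrices in finance take their values in the cone $\cone$ of $d\times d$ positive definite matrices. Both depend on a choice of basis. A change of spatial coordinates, or the replacement of assets by portfolios, turns each observation $X$ into $GXG^{\top}$ for some invertible $G$. A density estimator is called \emph{affine equivariant} if it then transforms as a density should.

\subsection{Euclidean accuracy versus affine equivariance}

The cone carries the Euclidean distance $\|S-X\|_F$ and the affine-invariant distance
\[
d_A(S,X)=\|\log(S^{-1/2}XS^{-1/2})\|_F .
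\]
\citet{BGOR} argue that the first is appropriate in many applications. They propose the Wishart kernel density estimator (KDE) for that setting and show that it has no boundary bias.

The Wishart KDE is nevertheless affine equivariant, so its smoothing windows are essentially $d_A$-balls. A ball of radius $h$ about $S$ has Lebesgue measure of order $h^{d(d+1)/2}|S|^{(d+1)/2}$, where $|S|$ is the determinant. On the other hand, the bounded matrices with $|S|\le u$ occupy a volume of order $u$. Near the boundary there is thus a layer that holds many observations, but in which most windows are empty. In this layer the estimate is a collection of isolated spikes. The present paper measures their effect exactly and shows that no equivariant kernel can remove it.

\subsection{Minimax density estimation on the cone}

\subsubsection{The minimax problem}

\citet[Section~6]{BGOR} ask for which H\"older exponents $\beta$ and loss indices $p$ the Wishart KDE attains the minimax $L^p$ rate. The beta, Dirichlet and gamma KDEs all do so when $\beta\le2$ and $p<3$, and fail when $\beta>2$ or $p\ge4$ \citep{BK11,BGKO,O26a}.

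The answer on the cone is quite different. It involves three critical indices,
\begin{equation}\label{eq:crit}
p_1=\frac{4}{d+1},\qquad p_2=\frac{d+3}{d+1},\qquad p_3=\frac{d+1}{d-1},
\end{equation}
with $p_3=\infty$ if $d=1$. Minimaxity is lost at $p_1$. Beyond $p_2$, the order of the stochastic error is set by the observation of smallest determinant. Consistency is lost at $p_3$. For twice differentiable densities and $L^2$ loss, the rate is $n^{-1/7}$ when $d=2$, against a minimax rate of $n^{-2/7}$. When $d=3$, the dimension of diffusion tensors, there is no convergence at all. The same three thresholds govern the best equivariant kernel, even if it may take negative values and have arbitrarily high order.

\subsubsection{A proposed solution}

Write each observation as $MM^{\top}$, where $M$ has $d$ rows and $d+1$ columns, and smooth $M$ with Gaussian noise. With this number of columns, the map $M\mapsto MM^{\top}$ sends Lebesgue measure to a multiple of Lebesgue measure. The resulting kernel is a noncentral Wishart density that is symmetric in its two arguments. It is shown below to be minimax for $\beta\le2$ and $p\le3$, whatever the value of $d$.

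\subsubsection{Overview of the literature}

Mean-centered Wishart kernels appear in \citet{Li} and \citet{O22}. The mode-centered version studied here is due to \citet{BGOR}, whose theorems concern fixed points and compact subsets of the open cone. \citet{O26b} uses it for two-sample testing. For $d=1$ its standard deviation at $x$ is proportional to $x$, whereas that of the gamma kernel of \citet{Chen} is essentially proportional to $\sqrt x$. The known minimax results therefore do not cover even this case.

Estimators built on Riemannian geometry were studied by \citet{Pel}, \citet{KR} and \citet{Asta}, with intrinsic losses and smoothness classes. For the metric $d_A$, smoothers with an invariant kernel become equivariant KDEs when written as Lebesgue densities, so the lower bound below applies to them. Without any symmetry constraint, local polynomials give optimal pointwise rates on very general domains \citep{BKO,BK26}.

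Two features of the negative results have precedents. The variance of the log-transformation KDE on $(0,\infty)$ is known to explode at the origin \citep{GW}. Sparsely sampled regions are known to produce a change of rate for densities with unbounded support \citep{JLL,GL}.

The kernel proposed here is a transition density of the Wishart process of \citet{Bru}, so the estimator follows the diffusion principle of \citet{BGK}. For $d=1$ it is the kernel of the modified Sz\'asz operator of \citet{MT}. The underlying geometry is that of Bures and Wasserstein \citep{BJL}, in which \citet{CKA} constructed a different, volume-corrected KDE.

\subsection{Outline of the present article}

Notation is fixed in Section~\ref{sec:def}. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}, using four lemmas from Section~\ref{sec:lemmas}. Section~\ref{sec:future} lists questions that are not resolved here.

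\section{Definitions and notation}\label{sec:def}

Set
\[
r=d(d+1)/2,\qquad m=(d+1)/2,\qquad \tau=m(p-1)/p,
\]
where $p\in[1,\infty)$ is the loss index. Integrals, volumes and the norm $\|\cdot\|_p$ refer to the measure $\mathrm{d}S=\prod_{i\le j}\mathrm{d}S_{ij}$ on the whole cone. The map $S\mapsto GSG^{\top}$ has Jacobian $|GG^{\top}|^m$, and $S\mapsto S^{-1}$ has Jacobian $|S|^{-2m}$. The eigenvalues of $S$ are $\lambda_1\ge\dots\ge\lambda_d$, and $\W_a=\{S\in\cone:\lambda_1\le a\}$. The closed $d_A$-ball is written $B(S,h)$. For $h\le1$ and $X\in B(S,h)$, one has
\begin{equation}\label{eq:ball}
e^{-1}S\preceq X\preceq eS,\qquad \vol\{B(S,h)\}\asymp h^r|S|^m .
\end{equation}

For $\beta>0$ and $\gamma\ge0$, let $\ell=\lceil\beta\rceil-1$. The class $\Sigma=\Sigma(\beta,\gamma,L)$ consists of the densities $f$ on $\cone$ such that:
\begin{enumerate}[label=(\roman*)]
\item the partial derivatives of $f$ of orders $0,\dots,\ell$ are bounded by $L$, and those of order $\ell$ are $(\beta-\ell)$-H\"older with constant $L$;
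\item $f$ vanishes outside $\W_1$, and $f(S)\le L|S|^{\gamma}$.
\end{enumerate}
As in \citet{O26a}, the bounded support serves to separate boundary effects from tail effects. The choice $\gamma=0$ gives the full H\"older class.

Given observations $\X_1,\dots,\X_n$ and a measurable real kernel $K$, write
\[
\hat f_K(S)=\frac1n\sum_{t=1}^nK(S,\X_t),\qquad T_Kf(S)=\int K(S,X)f(X)\rd X .
\]
Let $\mathcal K$ be the set of \emph{equivariant} kernels, i.e., those for which
\[
K(GSG^{\top},GXG^{\top})=|GG^{\top}|^{-m}K(S,X)
\]
for all invertible $G$. No condition is placed on their sign, support or moments. For $K\in\mathcal K$ and $k=K(\cdot,I)$, a change of variables gives
\begin{equation}\label{eq:equiv}
K(S,X)=|S|^{-m}K(I,S^{-1/2}XS^{-1/2}),\qquad \|K(\cdot,X)\|_p=|X|^{-\tau}\|k\|_p .
\end{equation}

For $b\in(0,1]$, let $K_b(S,\cdot)$ be the $\mathrm{Wishart}_d(\nu,bS)$ density with $\nu=1/b+d+1$, viz.
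\[
K_b(S,X)=\frac{|X|^{1/(2b)}\,\etr\{-S^{-1}X/(2b)\}}{|2bS|^{\nu/2}\,\Gamma_d(\nu/2)} ,
\]
where $\etr=\exp\circ\,\tr$ and $\Gamma_d$ is the multivariate gamma function. Then $K_b\in\mathcal K$, and the Wishart KDE is $\fW_{n,b}=\hat f_{K_b}$.

Next, let $M_S=(S^{1/2},0)\in\R^{d\times(d+1)}$, and let $\mathfrak G$ be a $d\times(d+1)$ matrix of independent standard normal variables. The matrix $(M_S+\sqrt b\,\mathfrak G)(M_S+\sqrt b\,\mathfrak G)^{\top}$ has the noncentral Wishart density
\begin{equation}\label{eq:q}
\begin{aligned}
q_b(S,X)&=\frac{\etr\{-(S+X)/(2b)\}}{(2b)^r\,\Gamma_d(m)}\;{}_0F_1\Big(m;\frac{SX}{4b^2}\Big)\\
&=\frac{1}{(2b)^r\,\Gamma_d(m)}\int_{O(d+1)}\exp\Big(-\frac{\|M_SH-M_X\|_F^2}{2b}\Big)\rd H,
\end{aligned}
\end{equation}
where $\mathrm{d}H$ is the Haar probability measure \citep[Theorems 7.4.1 and 10.3.2]{Mui}. The \emph{noncentral Wishart KDE} is $\fN_{n,b}=\hat f_{q_b}$. Since $q_b(S,X)=q_b(X,S)$, it is a probability density for every sample.

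Unless stated otherwise, the observations are independent and identically distributed (iid), and the risk of an estimator is
\[
R_n(\hat f)=\sup_{f\in\Sigma}\EE_f\|\hat f-f\|_p .
\]
One writes $x\ll y$ if $x\le Cy$ for all large $n$, and $x\asymp y$ if also $y\ll x$. Constants may depend on $d,\beta,\gamma,L,p$, but not on $n$, the bandwidth, the kernel or the evaluation point.

The benchmark is the classical minimax rate
\begin{equation}\label{eq:classical}
\inf_{\hat f}R_n(\hat f)\asymp n^{-\beta/(2\beta+r)} .
\end{equation}
The lower bound is Assouad's lemma \citep[Theorem~2.12]{Tsy} applied to the densities \eqref{eq:fsigma} below. For the upper bound, take a bounded kernel $w$ of order $\ell$ with compact support inside the cone. Then $S+h\,\mathrm{supp}(w)\subseteq\cone$, and the usual bias and moment bounds apply to $K(S,X)=h^{-r}w\{(X-S)/h\}$.

\section{Main results}\label{sec:main}

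Section~\ref{sec:eq} treats equivariant kernels and Section~\ref{sec:nw} treats the noncentral Wishart kernel. Statements about $R_n$ are made under the following assumption.
\begin{enumerate}[label=(H)]
\item Either $\gamma$ is an integer or $\gamma\ge\beta$, and $L$ exceeds a constant depending on $d,\beta,\gamma$.
\end{enumerate}
The condition on $\gamma$ ensures that $|S|^{\gamma}$ is itself $\beta$-H\"older on $\W_1$. Under (H), one can therefore fix $f_0\in\Sigma(\beta,\gamma,L/2)$ that is a positive multiple of $|S|^{\gamma}$ on $\W_{1/2}$, and a positive multiple of $\tr(S)$ on some open ball in $\W_1\setminus\W_{1/2}$.

\subsection{Results for equivariant kernels}\label{sec:eq}

Let $\phi(x)=x^{1-p}$ for $x\le1$ and $\phi(x)=x^{-p/2}$ for $x>1$. With $u_n=n^{-1/(1+\gamma)}$, define
\begin{equation}\label{eq:rate}
\begin{gathered}
V_{n,h}(u)=u^{1+\gamma p}\,\phi(nh^ru^{m+\gamma}),\qquad
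\cE_n(h)=\Big\{\int_{u_n}^1V_{n,h}(u)\,\frac{\mathrm{d}u}{u}\Big\}^{1/p},\\
\rho_n(\beta)=\min\Big[1,\ \inf_{0<h\le1}\{h^{\beta}+\cE_n(h)\}\Big].
\end{gathered}
\end{equation}
Under $f_0$, the quantity $nh^ru^{m+\gamma}$ is the order of the expected number of observations in a window at determinant $u$, and $u_n$ is the order of the smallest determinant in the sample.

\begin{theorem}[Best equivariant kernel]\label{thm:main}
Under \textup{(H)}, one has
\[
\inf_{K\in\mathcal K}R_n(\hat f_K)\asymp\rho_n(\beta).
\]
\end{theorem}

The next theorem shows that the Wishart kernel is as good as equivariance permits when $\beta\le2$ and $\tau<1+\gamma$. It also shows that cross-validation cannot improve the exponent.

\begin{theorem}[Risk of the Wishart KDE]\label{thm:W}
Suppose that \textup{(H)} holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\tau<1+\gamma$, then $\inf_{0<b\le1}R_n(\fW_{n,b})\asymp\rho_n\{\min(\beta,2)\}$. If $\tau\ge1+\gamma$, then $R_n(\fW_{n,b})=\infty$ for all $n$ and $b$.
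\item Part \textup{(a)} holds for the risk $\sup_{f\in\Sigma}(\EE_f\|\fW_{n,b}-f\|_p^p)^{1/p}$ if $\tau$ is replaced by $p\tau$ in the two conditions.
\item If $\tau<1+\gamma$ and $\varepsilon>0$, then $R_n(\fW_{n,\hat b})\gg_{\varepsilon}n^{-\varepsilon}\rho_n(\beta)$, uniformly over all data-driven bandwidths $\hat b\in(0,1]$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Phase diagram]\label{cor:phase}
For $\gamma=0$ and $p_1,p_2,p_3$ as in \eqref{eq:crit},
\[
\rho_n(\beta)\asymp
\begin{cases}
n^{-\beta/(2\beta+r)}, & p<p_1,\\
n^{-\beta/(mp\beta+r)}, & p_1<p<p_2,\\
\{n/(\log n)^m\}^{-\beta/(mp\beta+r)}, & p\in\{p_1,p_2\},\\
n^{-\beta\{p-m(p-1)\}/\{p\beta+r(p-1)\}}, & p_2<p<p_3,\\
1, & p\ge p_3 .
\end{cases}
\]
Hence, under \textup{(H)}, some deterministic bandwidth sequence makes the Wishart KDE minimax over $\Sigma(\beta,0,L)$ if and only if $\beta\le2$ and $p<4/(d+1)$.

For $p=2$ and general $\gamma$,
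\[
\rho_n(\beta)^{(2\beta+r)/\beta}\asymp
\begin{cases}
1/n, & \gamma>(d-1)/2,\\
(\log n)/n, & \gamma=(d-1)/2,\\
n^{m/(1+\gamma)-2}, & (d-3)/4<\gamma<(d-1)/2,\\
1, & \gamma\le(d-3)/4 .
\end{cases}
\]
\end{corollary}

Thus the Wishart KDE is rate-optimal in $L^2$ for $\beta\le2$, provided that the density vanishes fast enough at the boundary. The required order of vanishing grows with $d$.

\begin{remark}[Total variation]
The $L^1$ loss does not depend on the choice of a reference measure. Even for this loss, when $\gamma=0$, every equivariant kernel loses a logarithmic factor if $d=3$ and a power of $n$ if $d\ge4$.
\end{remark}

The loss of consistency can be described one density at a time, without smoothness or support conditions.

\begin{theorem}[Consistency dichotomy]\label{thm:dich}
Let the observations have a common density $f\in L^p(\cone)$.
\begin{enumerate}[label=\textup{(\alph*)}]
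\item If $\EE(|\X_1|^{-\tau})<\infty$ and $(\X_t)$ is stationary and ergodic, there is a deterministic sequence $b_n\downarrow0$ such that $\|\fW_{n,b_n}-f\|_p\to0$ almost surely.
\item If $\EE(|\X_1|^{-\tau})=\infty$ and $(\X_t)$ is iid, then $\Delta_n=\inf_{0<b\le1}\|\fW_{n,b}-f\|_p$ satisfies $\limsup_n\Delta_n=\infty$ almost surely. If, in addition, $\liminf_{u\downarrow0}u^{-\tau}\,\PP(|\X_1|\le u)>0$, then $\liminf_n\PP(\Delta_n>x)>0$ for every $x>0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Wishart targets]
If $\X_1$ is Wishart with $\kappa\ge d+1$ degrees of freedom, then $\EE(|\X_1|^{-a})<\infty$ exactly when $a<(\kappa-d+1)/2$. For iid data, strong $L^2$ consistency is therefore possible if and only if $\kappa>(3d-1)/2$. The choice $\kappa=d+1$ gives $f(S)\propto\etr(-S/2)$, all of whose derivatives are bounded. For this density and $d\ge3$, both conclusions of part (b) hold with $p=2$.

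By \eqref{eq:equiv}, the mean integrated squared error (MISE) is infinite whenever $\kappa\le2d$. This includes the design $d=2$, $\kappa=4$ simulated by \citet{BGOR}. There is no conflict with their findings, which are reported as medians and interquartile ranges.
\end{remark}

\subsection{Results for the noncentral Wishart kernel}\label{sec:nw}

Define
\[
\psi_{\star}(S)=\frac{\prod_{i\le j}(\lambda_i+\lambda_j)^{-1/2}}{2^{r+d/2}\pi^{r/2}},\qquad
g_{\star}(S)=\frac12\sum_{i=1}^d\sum_{j=1}^{d+1}\frac{\partial^2f(MM^{\top})}{\partial M_{ij}^2}\bigg|_{M=M_S}.
\]
The dependence conditions in part (b) below are those of \citet[Theorem~3.1]{BGOR}.

\begin{theorem}[Minimaxity and MISE]\label{thm:NW}
Let $d\ge1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $\beta\le2$ and $p\le3$. Uniformly over $f\in\Sigma(\beta,0,L)$, one has $\|T_{q_b}f-f\|_{\infty}\ll b^{\beta/2}$, and, for $b\asymp n^{-2/(2\beta+r)}$,
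\[
(\EE_f\|\fN_{n,b}-f\|_p^p)^{1/p}\ll n^{-\beta/(2\beta+r)} .
\]
\item Let the $\X_t$ be possibly dependent, with a common density $f\in\Sigma(2,0,L)$ of class $C^2$. Suppose that, for some $s\in(2,\infty)$ and $a>2(s-1)/(s-2)$,
\[
\sup_{t\ne t'}\|f_{\X_t,\X_{t'}}-f\otimes f\|_s<\infty,\qquad
\sup_{t\neq t'}|t-t'|^a\,\alpha\{\sigma(\X_t),\sigma(\X_{t'})\}<\infty ,
\]
where $\alpha$ is the strong mixing coefficient. Then $\int\psi_{\star}f<\infty$ and, as $n\to\infty$ and $b\downarrow0$,
\[
\EE\|\fN_{n,b}-f\|_2^2=n^{-1}b^{-r/2}\!\int\psi_{\star}f+b^2\|g_{\star}\|_2^2+\mathrm{o}(n^{-1}b^{-r/2}+b^2).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Sums versus products]
The variance factor of the Wishart KDE is $\psi(S)=|S|^{-m}/(2^{r+d/2}\pi^{r/2})$, and $|S|^{-m}=\prod_{i\le j}(\lambda_i\lambda_j)^{-1/2}$. So $\psi_{\star}$ is obtained from $\psi$ by replacing each product of two eigenvalues with their sum. Up to constants, $\psi$ and $\psi_{\star}$ are the volume densities of the affine-invariant and Bures--Wasserstein metrics. The set $\W_1$ has infinite volume for the first metric and finite volume for the second.
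\end{remark}

\section{Proofs}\label{sec:proofs}

Some properties of \eqref{eq:rate} are used repeatedly. The function $\phi$ is nonincreasing. Multiplying $u$ or $h$ by a fixed constant changes $V_{n,h}(u)$ by at most a constant factor, so $\cE_n(Ch)\asymp\cE_n(h)$. Moreover,
\begin{equation}\label{eq:sparse}
V_{n,h}(u)=(nh^r)^{1-p}u^{1+\gamma-p\tau}\quad\text{whenever }nh^ru^{m+\gamma}\le1 .
\end{equation}
As $m\ge1$, this applies to all $u\le u_n$ and $h\le1$. In particular,
\begin{equation}\label{eq:end}
\cE_n(h)\gg V_{n,h}(u_n)^{1/p}=h^{-r(p-1)/p}\,u_n^{1+\gamma-\tau}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

The first two steps give the lower bound. Let $K\in\mathcal K$ and $R=R_n(\hat f_K)$. Since $\rho_n\le1$, one may assume that $R$ is below a small constant. By Fubini's theorem, finiteness of the risk implies $\EE_{f_0}\|K(\cdot,\X_1)\|_p<\infty$. Hence $k\in L^p$, and $T_Kg$ is defined almost everywhere whenever $|g|\ll f_0$.

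\medskip\noindent\emph{Step 1: a small risk forces the kernel to concentrate.}
Fix a closed cube $Q$ in the interior of $\W_{1/2}$. Fix also $\chi\in C_c^{\infty}\{(0,1)^r\}$ with $|\chi|\le1$, $\int\chi=0$, and $\chi=1$ on some subcube. For small $h$, place in $Q$ a number of order $h^{-r}$ of disjoint cubes $Q_j$ of side $h$, and let $\chi_j$ be the copy of $\chi$ on $Q_j$. If $c_1$ is small enough, then
\begin{equation}\label{eq:fsigma}
f_{\sigma}=f_0+c_1h^{\beta}\sum_j\sigma_j\chi_j\in\Sigma\quad\text{for all signs }\sigma_j .
\end{equation}
Jensen's inequality gives $\|T_Kf_{\sigma}-f_{\sigma}\|_p\le R$. At a point $S$ where $\chi_j(S)=1$, the average of $\sigma_j(T_Kf_{\sigma}-f_{\sigma})(S)$ over all sign vectors equals $c_1h^{\beta}\{T_K\chi_j(S)-1\}$. A second application of Jensen's inequality yields
\[
(c_1h^{\beta})^p\sum_j\int_{\{\chi_j=1\}}|T_K\chi_j-1|^p\le R^p .
\]
The sets $\{\chi_j=1\}$ have total volume of order one. Take $h^{\beta}=C_1R$ with $C_1$ large. Then $T_K\chi_j(S)\ge1/2$ for some $j$ and some $S\in Q_j$. As $Q$ is a compact subset of the cone, $Q_j\subseteq B(S,h')$ with $h'=C_2h\le1$. Therefore
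\begin{equation}\label{eq:conc}
\int_{B(S,h')}|K(S,X)|\rd X\ge1/2 .
\end{equation}
By equivariance, the integral does not depend on $S$. So \eqref{eq:conc} holds at every point of the cone, however close to the boundary.

\medskip\noindent\emph{Step 2: if \eqref{eq:conc} holds for some $h'\le1$, then $R\gg\cE_n(h')$.}
Work under $f_0$. Let $\xi_t=K(\cdot,\X_t)$, let $\eta_1,\dots,\eta_n$ be independent random signs, independent of the data, and set
\[
Z=\frac1n\sum_{t=1}^n\eta_t\xi_t,\qquad Z^{\circ}=\frac1n\sum_{t=1}^n\eta_t\xi_t\ind_{\{|\X_t|\ge u_n\}} .
\]
By symmetrization and \eqref{eq:classical},
\[
\EE\|Z\|_p\le2\,\EE\|\hat f_K-T_Kf_0\|_p+n^{-1/2}\|T_Kf_0\|_p\ll R+n^{-1/2}\ll R .
\]
Given the data, deleting terms from a sum with random signs cannot increase the expectation of a convex function of the sum. Hence $\EE\|Z^{\circ}\|_p\ll R$ and $n^{-1}\EE\max_t\|\xi_t\|_p\ll R$. By Lemma~\ref{lem:vol}, the event $\{\min_t|\X_t|\le u_n\}$ has probability bounded away from zero. In view of \eqref{eq:equiv}, it follows that $n^{-1}u_n^{-\tau}\|k\|_p\ll R$. This last quantity bounds the norm of every summand of $Z^{\circ}$.

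For independent centered variables $\zeta_t$ in a Banach space, the Hoffmann-J{\o}rgensen inequality \citep[Theorem~6.20]{LT} states that
\[
\Big(\EE\big\|\textstyle\sum_t\zeta_t\big\|^p\Big)^{1/p}\le C_p\Big\{\EE\big\|\textstyle\sum_t\zeta_t\big\|+\big(\EE\max_t\|\zeta_t\|^p\big)^{1/p}\Big\}.
\]
Applied in $L^p$, it gives
\begin{equation}\label{eq:HJ}
\int\EE|Z^{\circ}(S)|^p\rd S\ll R^p .
\end{equation}

Now let $S\in\W_{1/6}$ with $|S|\ge e^du_n$. By \eqref{eq:ball}, every $X\in B(S,h')$ satisfies $X\in\W_{1/2}$, $|X|\ge u_n$ and $f_0(X)\asymp|S|^{\gamma}$. Thus \eqref{eq:conc} and \eqref{eq:ball} give
\[
\EE\big[|K(S,\X_1)|\ind_{\{\X_1\in B(S,h')\}}\big]\gg|S|^{\gamma},\qquad
\PP\{\X_1\in B(S,h')\}\asymp (h')^r|S|^{m+\gamma}.
\]
Delete from $Z^{\circ}(S)$ the terms with $\X_t\notin B(S,h')$ and apply Lemma~\ref{lem:scalar}. One finds
\[
\EE|Z^{\circ}(S)|^p\gg|S|^{\gamma p}\phi\{n(h')^r|S|^{m+\gamma}\}=V_{n,h'}(|S|)/|S| .
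\]
Integrating with Lemma~\ref{lem:vol} and using \eqref{eq:HJ} proves the claim. Together, Steps 1 and 2 give $R\gg h^{\beta}+\cE_n(h)\ge\rho_n(\beta)$.

\medskip\noindent\emph{Step 3: a general upper bound.}
If $\tau\ge1+\gamma$, then $\rho_n\asymp1$ by \eqref{eq:end}, and the zero kernel attains this order. Assume from now on that $\tau<1+\gamma$. Let $K\in\mathcal K$ vanish when $d_A(S,X)>1$, and suppose that, for some $h\le1$,
\begin{equation}\label{eq:size}
\|K(I,\cdot)\|_1\ll1,\qquad\|K(I,\cdot)\|_{\infty}\ll h^{-r}.
\end{equation}
It will be shown that, uniformly over $f\in\Sigma$,
\begin{equation}\label{eq:stoch}
\EE\|\hat f_K-T_Kf\|_p\ll\cE_n(h).
\end{equation}

Split each summand according to whether $|\X_t|<u_n$, and center the two parts separately. Since $k(Y)=|Y|^{-m}K(I,Y^{-1})$ is supported on $B(I,1)$, \eqref{eq:size} gives $\|k\|_p\ll h^{-r(p-1)/p}$. By \eqref{eq:equiv}, Lemma~\ref{lem:vol} and \eqref{eq:end}, the part with $|\X_t|<u_n$ has expected norm at most
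\[
2\|k\|_p\,\EE\big(|\X_1|^{-\tau}\ind_{\{|\X_1|<u_n\}}\big)\ll h^{-r(p-1)/p}u_n^{1+\gamma-\tau}\ll\cE_n(h).
\]

The other part vanishes unless $S\in\W_e$ and $|S|\ge e^{-d}u_n$. Write $x=nh^r|S|^{m+\gamma}$. For $s\in\{2,p\}$, it follows from \eqref{eq:ball}, \eqref{eq:equiv} and \eqref{eq:size} that
\[
n^{1-s}\,\EE|K(S,\X_1)|^s\ll n^{1-s}|S|^{\gamma}(h^r|S|^m)^{1-s}=|S|^{\gamma s}x^{1-s}.
\]
Consider the centered mean of $n$ iid copies of a real variable $\zeta$. If $p\le2$, its $p$th absolute moment is at most a constant times the smaller of $(\EE\zeta^2/n)^{p/2}$ and $n^{1-p}\EE|\zeta|^p$ \citep{vBE}. If $p>2$, it is at most a constant times their sum \citep{Ros}. In both cases the resulting bound at $S$ is of order $|S|^{\gamma p}\phi(x)$. Integrating with Lemma~\ref{lem:vol} proves \eqref{eq:stoch}.

\medskip\noindent\emph{Step 4: an optimal kernel.}
Let $w(U)$ be a bounded function of $\|U\|_F$, supported on $\|U\|_F\le1/2$, with integral one and vanishing moments of orders $1,\dots,\ell$. A linear combination of indicators of concentric balls will do. Set
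\[
K(S,X)=|S|^{-m}h^{-r}\,w\{(S^{-1/2}XS^{-1/2}-I)/h\}.
\]
The last factor depends only on the eigenvalues of $S^{-1}X$, so $K\in\mathcal K$. The conditions of Step 3 hold, and
\[
T_Kf(S)=\int w(U)f(S+hS^{1/2}US^{1/2})\rd U .
\]
By Taylor's formula, $|T_Kf-f|\ll h^{\beta}$ on $\W_e$. Outside $\W_e$, both functions vanish. Hence $R_n(\hat f_K)\ll h^{\beta}+\cE_n(h)$ for every $h\le1$, which completes the proof.

\subsection{Proof of Theorem~\ref{thm:W}}

\noindent\emph{Part (a).}
As $K_b\ge0$, \eqref{eq:equiv} gives
\begin{equation}\label{eq:spike}
\|\fW_{n,b}\|_p\ge n^{-1}\|K_b(\cdot,I)\|_p\max_{t\le n}|\X_t|^{-\tau}.
\end{equation}
If $\tau\ge1+\gamma$, the right-hand side has infinite mean under $f_0$, by Lemma~\ref{lem:vol}.

Let $\tau<1+\gamma$. Write $K_b=K_b'+K_b''$, where $K_b'=K_b\ind_{\{d_A\le1\}}$. Both pieces are equivariant. By Lemmas~\ref{lem:vol} and~\ref{lem:W}, for small $b$,
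\begin{equation}\label{eq:far}
\EE\|\hat f_{K_b''}\|_p\le\|K_b''(\cdot,I)\|_p\,\EE(|\X_1|^{-\tau})\ll b .
\end{equation}
The kernel $K_b'$ satisfies \eqref{eq:size} with $h=\sqrt b$. If $\Y_b$ has density $K_b(I,\cdot)$, then
\[
T_{K_b'}f(S)=\EE\big[f(S^{1/2}\Y_bS^{1/2})\ind_{\{\Y_b\in B(I,1)\}}\big].
\]
By Lemma~\ref{lem:W}, removing the indicator costs a term of order $b$, and Taylor's formula then gives $|T_{K_b'}f-f|\ll b^{\min(\beta,2)/2}$ on $\W_e$. The difference vanishes elsewhere. With \eqref{eq:stoch} and \eqref{eq:far}, this proves the upper bound.

For $\beta\le2$, the lower bound follows from Theorem~\ref{thm:main}. Let $\beta>2$, and assume again that $R=R_n(\fW_{n,b})$ is small. Combining \eqref{eq:conc} with $\|K_b(I,\cdot)\|_{\infty}\ll b^{-r/2}$ gives $\sqrt b\ll R^{1/\beta}$, so $b$ is small. By Lemma~\ref{lem:W}, \eqref{eq:conc} also holds with $h'=C\sqrt b$. Step 2 then yields $R\gg\cE_n(\sqrt b)$. On the open ball where $f_0$ is linear, the bias expansion in \citet[Remark~3.2]{BGOR} reads $(T_{K_b}f_0-f_0)/b\to(d+1)f_0$ pointwise. By Fatou's lemma, $R\ge\|T_{K_b}f_0-f_0\|_p\gg b$. Hence $R\gg\rho_n(2)$.

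\medskip\noindent\emph{Part (b).}
If $p\tau\ge1+\gamma$, the $p$th power of \eqref{eq:spike} has infinite mean under $f_0$. If $p\tau<1+\gamma$, the lower bound follows from part (a). For the upper bound, Minkowski's inequality gives \eqref{eq:far} for the $p$th moment. In Step 3 no splitting is needed, because the case $c=0$ of Lemma~\ref{lem:vol} allows the pointwise bound to be integrated over all of $\W_e$.

\medskip\noindent\emph{Part (c).}
When $nh^r\ge1$, put $u_*=(nh^r)^{-1/(m+\gamma)}\in[u_n,1]$. The function $V_{n,h}$ is a power of $u$ on either side of $u_*$, so
\begin{equation}\label{eq:three}
\cE_n(h)^p\le(\log n)\max\{V_{n,h}(u_n),V_{n,h}(u_*),V_{n,h}(1)\}.
\end{equation}
Since $\tau<1+\gamma$, the right-hand side tends to zero for each fixed $h$. Let $h=h_n$ solve $h^{\beta}=\cE_n(h)$. Then $h\to0$ and $h^{\beta}\asymp\rho_n(\beta)$. Also $nh^r\ge1$ eventually, as otherwise $\cE_n(h)\gg1$.

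If the maximum in \eqref{eq:three} is $V_{n,h}(1)=(nh^r)^{-p/2}$, then $\rho_n(\beta)$ is within a logarithmic factor of \eqref{eq:classical}, which bounds the risk of every estimator. In the remaining cases, given a small constant $c_2$, there is $u\in[u_n,1]$ with
\begin{equation}\label{eq:u}
nh^ru^{m+\gamma}\le c_2,\qquad V_{n,h}(u)\gg\rho_n(\beta)^p/\log n ;
\end{equation}
take either $u_n$ or a small multiple of $u_*$.

Let $\delta=h^{1+\varepsilon}$ and let $l$ be a large integer. Repeat the construction \eqref{eq:fsigma} with cubes of side $\delta$ and a nonzero $\chi$ whose moments of orders below $l$ vanish. Set $\Lambda=\sum_j\chi_j$ and $f=f_0+c_1\delta^{\beta}\Lambda$, with $c_1$ so small that $f\in\Sigma$ and $f\ge f_0/2$. Large and small bandwidths are now treated in turn under this $f$.

Suppose that $b\ge h^2$. By Lemma~\ref{lem:W}, the derivatives of order $l$ of $\fW_{n,b}-f_0$ are at most of order $h^{-l-r}$ on $Q$, whatever the sample. A Taylor expansion on each cube gives
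\[
\Big|\int(\fW_{n,b}-f_0)\Lambda\Big|\ll\delta^lh^{-l-r}=h^{\varepsilon l-r}=\mathrm{o}(\delta^{\beta})
\]
if $l$ is large enough. On the other hand, $\int(f-f_0)\Lambda\asymp\delta^{\beta}$. By H\"older's inequality, $\|\fW_{n,b}-f\|_p\gg\delta^{\beta}\gg n^{-\varepsilon}\rho_n(\beta)$.

Suppose that $b<h^2$. Let $J$ be the number of observations with $|\X_t|\le u$, and let $U$ be the union of the balls $B(\X_t,Ch)$ around them. By Lemma~\ref{lem:W} and \eqref{eq:ball},
\[
\int_U\fW_{n,b}\gg\frac Jn,\qquad\vol(U)\ll Jh^ru^m,\qquad\int_Uf\ll Jh^ru^{m+\gamma}\le c_2\,\frac Jn .
\]
For small $c_2$, H\"older's inequality gives $\|\fW_{n,b}-f\|_p^p\gg(J/n)(nh^ru^m)^{1-p}$, simultaneously for all $b<h^2$. The variable $J$ is binomial with mean of order $nu^{1+\gamma}\ge1$. Hence $J\gg nu^{1+\gamma}$ with probability bounded away from zero. On that event the last bound is at least of order $V_{n,h}(u)$, by \eqref{eq:sparse}. In view of \eqref{eq:u}, the proof is complete.

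\subsection{Proof of Corollary~\ref{cor:phase}}

Put $N=nh^r$. If $N\le2$, then $\cE_n(h)\gg1$. If $N>2$ and $\gamma=0$, then
\[
\cE_n(h)^p=N^{1-p}\int_{1/n}^{N^{-1/m}}u^{-m(p-1)}\rd u+N^{-p/2}\int_{N^{-1/m}}^1u^{-mp/2}\rd u .
\]
The exponent in the second integral equals $-1$ at $p=p_1$, and that in the first equals $-1$ at $p=p_2$. The sum is therefore of order
\[
N^{-p/2},\quad N^{-1/m}\log N,\quad N^{-1/m},\quad N^{-1/m}\log n,\quad N^{1-p}n^{m(p-1)-1}
\]
in the respective cases $p<p_1$, $p=p_1<p_2$, $p_1<p<p_2$, $p=p_2$ and $p>p_2$. Balancing each with $h^{\beta p}$ gives the first table; for $p\ge p_3$, use \eqref{eq:end}. Only its first line has the order \eqref{eq:classical}, and $\rho_n(2)$ is of larger order than \eqref{eq:classical} when $\beta>2$. The minimaxity statement thus follows from Theorem~\ref{thm:W}(a).

For $p=2$, one has $\cE_n(h)^2=N^{-1}\int_{u_n}^1u^{\gamma-m}\rd u$, which gives the second table.

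\subsection{Proof of Theorem~\ref{thm:dich}}

For part (a), fix $b\le b_0=1/(4m)$. By \eqref{eq:equiv} and Lemma~\ref{lem:W}, $K_b(\cdot,\X_1)$ is Bochner integrable in $L^p$. The ergodic theorem in Banach spaces \citep[Section~4.2]{Kre} gives $\|\fW_{n,b}-T_{K_b}f\|_p\to0$ almost surely.

One has $\int K_b(S,X)\rd X=1$ and, by Lemma~\ref{lem:W}, $\int K_b(S,X)\rd S\ll1$. By Schur's test, the operators $T_{K_b}$ are uniformly bounded on $L^p$. If $g\in C_c^{\infty}(\cone)$, then as $b\downarrow0$, $T_{K_b'}g\to g$ uniformly with supports in a fixed compact set, while $\|T_{K_b''}g\|_p\to0$ as in \eqref{eq:far}. By density, $T_{K_b}f\to f$ in $L^p$. Now choose $n_1<n_2<\cdots$ such that
\[
\PP\Big(\sup_{n\ge n_j}\|\fW_{n,b_0/j}-T_{K_{b_0/j}}f\|_p>1/j\Big)\le2^{-j},
\]
and take $b_n=b_0/j$ for $n_j\le n<n_{j+1}$. The Borel--Cantelli lemma gives (a).

For part (b), Lemma~\ref{lem:W} shows that $\inf_{b\le1}\|K_b(\cdot,I)\|_p>0$. Hence, by \eqref{eq:spike},
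\[
\Delta_n\ge c\,n^{-1}\max_{t\le n}|\X_t|^{-\tau}-\|f\|_p .
\]
If $\EE(|\X_1|^{-\tau})=\infty$, then $\sum_n\PP(|\X_n|^{-\tau}\ge yn)=\infty$ for every $y>0$, and the second Borel--Cantelli lemma gives the first claim. Under the additional hypothesis, $n\,\PP(|\X_1|^{-\tau}\ge yn)$ is bounded away from zero for large $n$, which gives the second.

\subsection{Proof of Theorem~\ref{thm:NW}}

Let $\mu(S)=\sup_{X\in\W_1}q_b(S,X)$. Outside $\W_4$, $f$ vanishes and $0\le\fN_{n,b}\le\mu$. By \eqref{eq:tail}, that region contributes less than any power of $b$ to each quantity considered below. So let $S\in\W_4$.

\medskip\noindent\emph{Part (a).}
One has $T_{q_b}f(S)=\EE f(S+\mathfrak D)$, where
\[
\mathfrak D=\sqrt b\,(M_S\mathfrak G^{\top}+\mathfrak GM_S^{\top})+b\,\mathfrak G\mathfrak G^{\top},\qquad
\EE\mathfrak D=(d+1)bI,\qquad\EE\|\mathfrak D\|_F^2\ll b .
\]
The segment from $S$ to $S+\mathfrak D$ lies in the cone almost surely. Taylor's formula therefore gives the bias bound $b^{\beta/2}$.

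As $\W_4$ has finite volume, it suffices to bound the stochastic term for $p=3$. With $v_b$ as in Lemma~\ref{lem:q} and $N=nb^{r/2}$, one has $\EE\{q_b(S,\X_1)^j\}\ll\{b^{-r/2}v_b(S)\}^{j-1}$ for $j=2,3$. Rosenthal's inequality and Lemma~\ref{lem:q} give
\[
\int_{\W_4}\EE|\fN_{n,b}-T_{q_b}f|^3\ll N^{-3/2}\!\int_{\W_4}v_b^{3/2}+N^{-2}\!\int_{\W_4}v_b^2\ll N^{-3/2}+N^{-2}\log^d(2/b).
\]
For $b\asymp n^{-2/(2\beta+r)}$, one has $N\asymp b^{-\beta}$, and (a) follows.

\medskip\noindent\emph{Part (b).}
The function $F(M)=f(MM^{\top})$ is bounded, and is $C^2$ near $M_S$. Hence
\[
\{T_{q_b}f(S)-f(S)\}/b=\EE\{F(M_S+\sqrt b\,\mathfrak G)-F(M_S)\}/b\to g_{\star}(S).
\]
The ratio is bounded by part (a), so the integrated squared bias is $b^2\|g_{\star}\|_2^2+\mathrm{o}(b^2)$.

By Lemma~\ref{lem:q}, the diagonal part of the integrated variance equals
\[
n^{-1}\big[\EE\{q_{2b}(\X_1,\X_1)\}-\|T_{q_b}f\|_2^2\big].
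\]
The second term in brackets is bounded. Moreover, $b^{r/2}q_{2b}(X,X)$ tends to $\psi_{\star}(X)$ and is dominated by a multiple of $v_0(X)$, which is integrable on $\W_1$. This gives $\int\psi_{\star}f<\infty$ and the leading variance term.

It remains to bound the covariances. As $\int q_b(S,X)\rd X=1$, H\"older's inequality bounds the covariance of $q_b(S,\X_t)$ and $q_b(S,\X_{t+j})$ by a multiple of $\mu(S)^{2/s}$. Billingsley's inequality \citep[Corollary~1.1]{Bosq} bounds it by a multiple of $\mu(S)^2j^{-a}$. Comparison with an integral gives
\[
\sum_{j\ge1}\min(\mu^{2/s},\mu^2j^{-a})\ll\mu^{\theta},\qquad\theta=\frac2s+\frac{2(s-1)}{sa}<1 .
\]
By Lemma~\ref{lem:q}, $\int\mu^{\theta}\ll b^{-\theta r/2}$. The covariances thus contribute $\mathrm{o}(n^{-1}b^{-r/2})$, as required.

\section{Technical lemmas}\label{sec:lemmas}

The first lemma turns integrals over the cone into integrals over the determinant.

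\begin{lemma}\label{lem:vol}
Fix $a,c>0$. For $u\in(0,1]$, one has $\vol\{S\in\W_a:|S|\le u\}\asymp u$ and $\PP_{f_0}(|\X_1|\le u)\asymp u^{1+\gamma}$. For fixed $s<1+\gamma$ and all $f\in\Sigma$,
\[
\EE_f\big(|\X_1|^{-s}\ind_{\{|\X_1|\le u\}}\big)\ll u^{1+\gamma-s}.
\]
Finally, uniformly in $h\le1$,
\[
\int_{\{S\in\W_a:\,|S|\ge cu_n\}}\frac{V_{n,h}(|S|)}{|S|}\rd S\asymp\cE_n(h)^p ,
\]
and one may take $c=0$ if $p\tau<1+\gamma$.
\end{lemma}

\begin{proof}
Under Lebesgue measure, the ordered eigenvalues have density proportional to
\begin{equation}\label{eq:weyl}
\prod_{i<j}(\lambda_i-\lambda_j)\le\prod_{i=1}^d\lambda_i^{d-i};
\end{equation}
see \citet[Theorem~3.2.17]{Mui}. Integrating first over $\lambda_d\le u/(\lambda_1\cdots\lambda_{d-1})$ bounds the volume by a multiple of $u\prod_{i<d}\int_0^a\lambda^{d-i-1}\rd\lambda\ll u$. For the reverse bound, confine $\lambda_1,\dots,\lambda_{d-1}$ to disjoint compact subintervals of $(0,a)$, and let $\lambda_d$ be below a small multiple of $u$.

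Consequently, for a large constant $C$, the shell $\{S\in\W_a:C^{-j-1}<|S|\le C^{-j}\}$ has volume of order $C^{-j}$ for every $j\ge0$. Powers of $|S|$ and the function $V_{n,h}(|S|)$ vary by a bounded factor over any bounded number of adjacent shells. All remaining claims follow by summing over shells. If $p\tau<1+\gamma$, then by \eqref{eq:sparse} the shells below $u_n$ contribute a geometric series whose sum is of order $V_{n,h}(u_n)$.
\end{proof}

The second lemma bounds from below the fluctuations of a sum whose terms live on a rare event.

\begin{lemma}\label{lem:scalar}
Let $(\zeta_t,I_t)$ be iid pairs, where $I_t$ is Bernoulli with mean $\varpi>0$, $\zeta_t$ is integrable, and $\zeta_t=0$ whenever $I_t=0$. Let $\eta_t$ be independent random signs, independent of these pairs. Then
\[
\EE\Big|\frac1n\sum_{t=1}^n\eta_t\zeta_t\Big|^p\ge c_p\,(\EE|\zeta_1|)^p\,\phi(n\varpi).
\]
\end{lemma}

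\begin{proof}
By symmetry, $\zeta_t$ may be replaced by $|\zeta_t|$. By Jensen's inequality given all the $\eta_t$ and $I_t$, it may then be replaced by $I_t\,\EE|\zeta_1|/\varpi$. With $J=\sum_tI_t$, Khintchine's inequality bounds the result from below by a multiple of $(\EE|\zeta_1|)^p(n\varpi)^{-p}\,\EE(J^{p/2})$. If $n\varpi\le1$, then $\EE(J^{p/2})\ge\PP(J\ge1)\ge n\varpi/2$. If $n\varpi>1$, the Paley--Zygmund inequality gives $\PP(J\ge n\varpi/2)\ge1/8$, so $\EE(J^{p/2})\gg(n\varpi)^{p/2}$.
\end{proof}

The third lemma gathers the estimates needed for the Wishart kernel.

\begin{lemma}\label{lem:W}
Let $b,h\in(0,1]$, and let $\Y_b$ have density $K_b(I,\cdot)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item One has $\EE\Y_b=\{1+(d+1)b\}I$, $\EE\|\Y_b-I\|_F^2\ll b$, $\PP\{\Y_b\notin B(I,h)\}\ll b/h^2$ and $\|K_b(I,\cdot)\|_{\infty}\ll b^{-r/2}$.
\item If $h=1$, or if $h\ge C\sqrt b$ with $C$ large enough, then $\int_{B(X,h)}K_b(S,X)\rd S\asymp1$ for all $X$.
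\item For every fixed $p\in[1,\infty)$ and all $b\le b_0=1/(4m)$, one has $\|K_b(\cdot,I)\ind_{B(I,1)^c}\|_p\ll b$.
\item For $S$ in a fixed compact subset of $\cone$, the derivatives of order $l$ of $S\mapsto K_b(S,X)$ are bounded by $C_l\,b^{-(l+r)/2}$, uniformly in $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
The moments in (i) are standard. The tail bound is Chebyshev's inequality, because $\|Y-I\|_F\le h/2$ implies $Y\in B(I,h)$. Next,
\[
K_b(I,Y)=K_b(I,I)\,e^{-\Phi(Y)/(2b)},\qquad\Phi(Y)=\tr(Y)-\log|Y|-d\ge0,
\]
and $K_b(I,I)\ll b^{-r/2}$ by Stirling's formula \citep[Lemma~5.1]{BGOR}.

By equivariance and the substitution $Y=S^{-1}$, the integral in (ii) equals $\int_{B(I,h)}|Y|^{-m}K_b(I,Y)\rd Y$, which is of order $\PP\{\Y_b\in B(I,h)\}$. For $h\ge C\sqrt b$, use (i). For $h=1$, the probability is positive and continuous in $b$, and tends to one as $b\downarrow0$.

For (iii), note that $\Phi\ge c>0$ outside $B(I,1)$. The same substitution shows that the $p$th power of the norm equals
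\[
\int_{B(I,1)^c}|Y|^{m(p-2)}K_b(I,Y)^p\rd Y\ll b^{-pr/2}e^{-cp/(4b)}\int|Y|^{m(p-2)}e^{-p\Phi(Y)/(4b_0)}\rd Y .
\]
The last integrand is a constant times $|Y|^{2m(p-1)}\etr(-pmY)$, which is integrable.

For (iv), put $A=S^{-1}$. The kernel is proportional to $|A|^{\nu/2}\etr\{-AX/(2b)\}$, which extends holomorphically to $A+\mathrm{i}A'$ with $A'$ real symmetric. Passing from $A$ to $A+\mathrm{i}A'$ multiplies its modulus by
\[
|I+(A^{-1/2}A'A^{-1/2})^2|^{\nu/4}\le\exp(\nu\|A^{-1/2}A'A^{-1/2}\|_F^2/4).
\]
This factor is bounded when $A$ stays in a compact subset of the cone and $\|A'\|_F\le\sqrt b$. On that region the kernel is at most of order $b^{-r/2}$, by (i) and \eqref{eq:equiv}. Cauchy's estimates and the chain rule give (iv).
\end{proof}

The fourth lemma controls the noncentral Wishart kernel uniformly up to the boundary.

\begin{lemma}\label{lem:q}
Let $v_b(S)=\prod_{i=1}^d(\lambda_i+b)^{-(d+1-i)/2}$. For $b\in(0,2]$, one has
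\begin{align}
\sup_{X\in\cone}q_b(S,X)&\ll b^{-r/2}v_b(S), && S\in\cone,\label{eq:sup}\\
\sup_{X\in\W_1}q_b(S,X)&\ll b^{-r}e^{-\lambda_1/(8b)}, && S\notin\W_4 .\label{eq:tail}
\end{align}
Moreover, $\int_{\W_4}v_b^{\theta}\le\int_{\W_4}v_0^{\theta}<\infty$ for $\theta\in(0,2)$, and $\int_{\W_4}v_b^2\ll\log^d(2/b)$ for $b\le1$. Finally, for each $S\in\cone$,
\[
\int q_b(X,S)^2\rd X=q_{2b}(S,S),\qquad\lim_{b\downarrow0}b^{r/2}q_{2b}(S,S)=\psi_{\star}(S).
\]
\end{lemma}

\begin{proof}
By orthogonal invariance, take $S=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Let $H^0$ minimize $\|M_SH-M_X\|_F$ over $O(d+1)$. The triangle inequality gives
\[
\|M_SH-M_X\|_F^2\ge\frac14\|M_S(H-H^0)\|_F^2=\frac14\sum_{i=1}^d\lambda_i\|H_i-H_i^0\|^2,
\]
where $H_i$ is the $i$th row of $H$. Under Haar measure, and given the preceding rows, $H_i$ is uniform on a unit sphere of dimension $j=d+1-i$. It therefore falls in any given ball of radius $x$ with conditional probability at most $Cx^j$. It follows that
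\[
\EE\big[\exp\{-\lambda_i\|H_i-H_i^0\|^2/(8b)\}\mid H_1,\dots,H_{i-1}\big]\ll\{b/(\lambda_i+b)\}^{(d+1-i)/2}.
\]
Applying this for $i=d,\dots,1$ in \eqref{eq:q} proves \eqref{eq:sup}, because $\sum_i(d+1-i)=r$. If $X\in\W_1$ and $\lambda_1>4$, then $\|M_SH-M_X\|_F\ge\sqrt{\lambda_1}-1\ge\sqrt{\lambda_1}/2$, which gives \eqref{eq:tail}.

By \eqref{eq:weyl},
\[
\int_{\W_4}v_b^{\theta}\ll\prod_{j=1}^d\int_0^4(\lambda+b)^{-\theta j/2}\lambda^{j-1}\rd\lambda ,
\]
and the two integral bounds follow.

The law of $(M+\sqrt b\,\mathfrak G)(M+\sqrt b\,\mathfrak G)^{\top}$ depends on $M$ only through $MM^{\top}$. Adding two independent Gaussian perturbations therefore gives $\int q_b(S,X)q_b(X,S')\rd X=q_{2b}(S,S')$, for all $S'$ by continuity. The stated identity follows from the symmetry of $q_b$.

For the limit, apply Laplace's method to \eqref{eq:q} with $X=S$. The integrand is $\exp\{-\sum_i\lambda_i\|H_i-e_i\|^2/(2b)\}$, where the $e_i$ are the standard basis vectors. It is a function on the Stiefel manifold of the first $d$ rows, where it has a unique maximum. Near that point, write $H=\exp(A)$ with $A$ skew-symmetric. In the coordinates $(A_{ij})_{i<j}$, the invariant probability measure has density $\Gamma_d(m)/(2^d\pi^r)$ at the origin \citep[Theorem~2.1.15]{Mui}. With $\lambda_{d+1}=0$, the quadratic part of $\sum_i\lambda_i\|H_i-e_i\|^2$ is $\sum_{i<j\le d+1}(\lambda_i+\lambda_j)A_{ij}^2$. Hence
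\[
q_b(S,S)\sim\frac{2^{-d}}{(2\pi b)^{r/2}}\prod_{i<j\le d+1}(\lambda_i+\lambda_j)^{-1/2}
=\frac{2^{-d/2}}{(2\pi b)^{r/2}}\prod_{i\le j\le d}(\lambda_i+\lambda_j)^{-1/2}.
\]
Replacing $b$ by $2b$ gives $\psi_{\star}$.
\end{proof}

\section{Future directions}\label{sec:future}

First, Theorem~\ref{thm:main} concerns kernels chosen before the data are seen. Whitening the observations by their sample mean, applying $\fN_{n,b}$ and transforming back yields an estimator that is equivariant but nonlinear. The lower bound does not apply to it, and its risk has not been analyzed here.

Second, Theorem~\ref{thm:W}(c) determines the best exponent available to data-driven bandwidths when $\beta\le2$. It leaves open whether they can reduce the logarithmic factors at $p_1$ and $p_2$.

Third, the comparisons made here are asymptotic. The identity $\|\fN_{n,b}\|_2^2=n^{-2}\sum_{t,t'}q_{2b}(\X_t,\X_{t'})$ makes least-squares cross-validation explicit for the new estimator. A finite-sample study would also require fast evaluation of the matrix Bessel function in \eqref{eq:q}.

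\begin{thebibliography}{99}\setlength{\itemsep}{0pt}

\bibitem[Asta(2021)]{Asta} D.~M. Asta. Kernel density estimation on symmetric spaces of non-compact type. \emph{J. Multivariate Anal.}, 181:104676, 2021.

\bibitem[Belzile et~al.(2025)]{BGOR} L.~Belzile, C.~Genest, F.~Ouimet, and D.~Richards. Wishart kernel density estimation for strongly mixing time series on the cone of positive definite matrices. arXiv:2512.08232, 2025.

\bibitem[Bertin and Klutchnikoff(2011)]{BK11} K.~Bertin and N.~Klutchnikoff. Minimax properties of beta kernel estimators. \emph{J. Statist. Plann. Inference}, 141:2287--2297, 2011.

\bibitem[Bertin and Klutchnikoff(2026)]{BK26} K.~Bertin and N.~Klutchnikoff. A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359, 2026.

\bibitem[Bertin et~al.(2023)]{BGKO} K.~Bertin, C.~Genest, N.~Klutchnikoff, and F.~Ouimet. Minimax properties of Dirichlet kernel density estimators. \emph{J. Multivariate Anal.}, 195:105158, 2023.

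\bibitem[Bertin et~al.(2025)]{BKO} K.~Bertin, N.~Klutchnikoff, and F.~Ouimet. A new adaptive local polynomial density estimation procedure on complicated domains. \emph{Bernoulli}, 31, 2025. arXiv:2308.01156.

\bibitem[Bhatia et~al.(2019)]{BJL} R.~Bhatia, T.~Jain, and Y.~Lim. On the Bures--Wasserstein distance between positive definite matrices. \emph{Expo. Math.}, 37:165--191, 2019.

\bibitem[Bosq(1998)]{Bosq} D.~Bosq. \emph{Nonparametric Statistics for Stochastic Processes}. Springer, 2nd edition, 1998.

\bibitem[Botev et~al.(2010)]{BGK} Z.~I. Botev, J.~F. Grotowski, and D.~P. Kroese. Kernel density estimation via diffusion. \emph{Ann. Statist.}, 38:2916--2957, 2010.

\bibitem[Bru(1991)]{Bru} M.-F. Bru. Wishart processes. \emph{J. Theoret. Probab.}, 4:725--751, 1991.

\bibitem[Chen(2000)]{Chen} S.~X. Chen. Probability density function estimation using gamma kernels. \emph{Ann. Inst. Statist. Math.}, 52:471--480, 2000.

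\bibitem[Chevallier et~al.(2017)]{CKA} E.~Chevallier, E.~Kalunga, and J.~Angulo. Kernel density estimation on spaces of Gaussian distributions and symmetric positive definite matrices. \emph{SIAM J. Imaging Sci.}, 10:191--215, 2017.

\bibitem[Geenens and Wang(2018)]{GW} G.~Geenens and C.~Wang. Local-likelihood transformation kernel density estimation for positive random variables. \emph{J. Comput. Graph. Statist.}, 27:822--835, 2018.

\bibitem[Goldenshluger and Lepski(2014)]{GL} A.~Goldenshluger and O.~Lepski. On adaptive minimax density estimation on $\R^d$. \emph{Probab. Theory Related Fields}, 159:479--543, 2014.

\bibitem[Juditsky and Lambert-Lacroix(2004)]{JLL} A.~Juditsky and S.~Lambert-Lacroix. On minimax density estimation on $\R$. \emph{Bernoulli}, 10:187--220, 2004.

\bibitem[Kim and Richards(2011)]{KR} P.~T. Kim and D.~St.~P. Richards. Deconvolution density estimation on the space of positive definite symmetric matrices. In \emph{Nonparametric Statistics and Mixture Models}, pages 147--168. World Scientific, 2011.

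\bibitem[Krengel(1985)]{Kre} U.~Krengel. \emph{Ergodic Theorems}. de Gruyter, 1985.

\bibitem[Ledoux and Talagrand(1991)]{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Li et~al.(2020)]{Li} D.~Li, Y.~Lu, E.~Chevallier, and D.~B. Dunson. Density estimation and modeling on symmetric spaces. arXiv:2009.01983, 2020.

\bibitem[Mazhar and Totik(1985)]{MT} S.~M. Mazhar and V.~Totik. Approximation by modified Sz\'asz operators. \emph{Acta Sci. Math. (Szeged)}, 49:257--269, 1985.

\bibitem[Muirhead(1982)]{Mui} R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem[Ouimet(2022)]{O22} F.~Ouimet. A symmetric matrix-variate normal local approximation for the Wishart distribution and some applications. \emph{J. Multivariate Anal.}, 189:104923, 2022.

\bibitem[Ouimet(2026a)]{O26a} F.~Ouimet. Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-H\"older smoothness of the target. arXiv:2602.10103, 2026a.

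\bibitem[Ouimet(2026b)]{O26b} F.~Ouimet. A two-sample test for symmetric positive definite matrix distributions using Wishart kernel density estimators. arXiv:2603.13935, 2026b.

\bibitem[Pelletier(2005)]{Pel} B.~Pelletier. Kernel density estimation on Riemannian manifolds. \emph{Statist. Probab. Lett.}, 73:297--304, 2005.

\bibitem[Rosenthal(1970)]{Ros} H.~P. Rosenthal. On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. \emph{Israel J. Math.}, 8:273--303, 1970.

\bibitem[Tsybakov(2009)]{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[von Bahr and Esseen(1965)]{vBE} B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36:299--303, 1965.

\end{thebibliography}
\end{document}
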